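# Counting the Fourier Coefficients Needed to Classify Like a Decision Tree: Sharp Exponents for Exact Agreement and a Limit on Compressing Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision trees learned from a data stream can be stored and aggregated as Fourier spectra. A two-class model uses only the sign of the inverse transform, so one may hope to keep far fewer coefficients than the spectrum contains. This paper studies how many are needed in the worst case when every input must keep its label. Any basis functions may be used, with freely chosen values. For trees with $s$ leaves on Boolean features, the answer is $\Theta(s^{\log_2 3})$. For features of any fixed cardinality $\lambda$, it is $s^{\log_p(p(p+1)/2)}$ up to polylogarithmic factors, where $p$ is the largest prime factor of $\lambda$. We also construct weighted ensembles of Boolean trees for which every equivalent Fourier classifier has more than one twelfth as many coefficients as the full spectrum.

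## 1 Introduction

A system that mines a data stream often learns a new decision tree from each block of observations. The trees accumulate, and the system needs a compact representation of them. Park and Kargupta [13] transform each tree to the Fourier domain, add the spectra, and discard small coefficients. They prove that the energy of a tree decays exponentially with the order of the coefficients, even for non-Boolean features. In their experiments, under two percent of the coefficients gave about the same test accuracy as the ensemble. This was far fewer than the number of decision nodes.

Exponential decay limits the order of the important coefficients. Storage, however, depends on their number. Moreover, discarding small coefficients is only one way to compress. One could refit the remaining values, or bring in basis functions that do not occur in the spectrum. This paper determines how much all such methods can achieve in the worst case.

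We consider two class labels, and trees in which a test on a feature with $\lambda$ values has $\lambda$ branches. The compressed classifier must agree with the original on the whole domain. Our lower bounds therefore limit what can be guaranteed, and do not contradict measurements on a particular data set. There are three results.

1. **Single trees.** Fix $\lambda\ge2$, let $p$ be its largest prime factor, and put
$$\alpha(p)=\log_p\frac{p(p+1)}2 .$$
Every tree with $s$ leaves has an equivalent Fourier classifier with at most $2s^{\alpha(p)}$ coefficients. An explicit tree shows that this is optimal, within a constant factor when $\lambda$ is a power of two and within a polylogarithmic factor otherwise. Table 1 lists some of the exponents.

2. **Ensembles.** For every even $T\ge200d$, there is a weighted vote of $T$ Boolean trees of depth $d+1$ whose spectrum has $T4^d$ coefficients, and for which every equivalent Fourier classifier has more than $T4^d/12$. The voting weights decrease geometrically.

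3. **Precision.** If the coefficients must be integers of magnitude at most $2^B$, some Boolean tree with $s$ leaves needs $\Omega\big(s^2/((B+\log s)\log s)\big)$ of them.

| Cardinality $\lambda$ | 2, 4, 8, 16 | 3, 6, 9, 12 | 5, 10, 15 | 7, 14 |
|---|---|---|---|---|
| Exponent | 1.585 | 1.631 | 1.683 | 1.712 |

Table 1: The worst-case number of coefficients as a power of the number of leaves (exponents rounded).

Section 2 surveys earlier work and Section 3 fixes the notation. Section 4 constructs sparse classifiers. Section 5 gives the matching lower bounds, with the non-Boolean proof placed in the appendix. Section 6 treats ensembles and bounded precision, and Section 7 closes with the remaining questions.

## 2 Sparse Fourier Classifiers: Prior Related Works

The smallest number of basis functions whose combination has the sign of $f$ is known as the *threshold density* of $f$. This section reviews what earlier methods give for decision trees.

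### 2.1 Upper Bounds

A Boolean tree of depth $d$ has at most $4^d$ non-zero coefficients, which is quadratic in the size of a balanced tree. Kushilevitz and Mansour [9] showed that the absolute values of the coefficients of an $s$-leaf tree sum to at most $s$. The sampling argument of Bruck and Smolensky [3] then bounds the density by $O(ns^2)$ for $n$ features.

Blum [1] converted trees of rank $r$ into decision lists with terms of length $r$. A decision list is in turn the sign of a sum of its terms with rapidly growing weights. Section 4 adapts this idea to other cardinalities and counts the coefficients. Its Boolean case follows easily from Blum's conversion. The main contribution here is the proof that this construction has the best possible exponent.

### 2.2 Lower Bounds

Bruck [2] proved that the density is at least the reciprocal of the largest coefficient magnitude. Krause and Pudlák [7] turned any function of threshold degree $k$ into one of density at least $2^k$. Sign-rank under a partition of the features also bounds the density from below, and can be estimated by Forster's method [6].

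None of these three bounds can exceed $s$ for an $s$-leaf Boolean tree. Such a tree has a coefficient of magnitude at least $1/s$, its restrictions have threshold degree at most $\log_2s$, and its matrix under any partition has rank at most $s$. We know of no earlier superlinear lower bound for decision trees.

For votes of long conjunctions, Krause and Pudlák [8] showed that the density can be exponentially large. Our ensemble bound is of a different kind: it matches the size of the full spectrum within an absolute constant. O'Donnell and Servedio [12] studied the largest density of arbitrary Boolean functions. A recent example [10] shows that a sparsest classifier may need basis functions outside the spectrum, so a lower bound has to allow them.

Our proofs use four standard tools: the uncertainty inequality behind the work of Donoho and Stark [5], the noise operator [11], the level-1 inequality [4, 11], and Chebotarëv's theorem, which underlies Tao's uncertainty principle [14].

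## 3 Decision Trees and Classifiers in the Fourier Domain

This section defines the quantity to be bounded and the tree used in all the lower bounds.

### 3.1 A Brief Review of the Basis

Features take values in $\mathbb Z_\lambda$. The basis functions on $\mathbb Z_\lambda^n$ are $\psi_{\mathbf j}(x)=\exp(2\pi i\,\mathbf j\cdot x/\lambda)$. Let $\mathrm{sp}(g)$ be the number of non-zero coefficients of $g$. Fixing some features, or restricting them to a subgroup, cannot increase this number.

Expectations are uniform unless stated otherwise, and $\|g\|^2=\mathbb E|g|^2$. The Cauchy–Schwarz inequality and Parseval's identity give

$$|g(x)|^2\le \mathrm{sp}(g)\,\|g\|^2\quad\text{for every }x. \tag{1}$$

Class labels are $\pm1$. A real function $P$ *classifies like* $f$ if $f(x)P(x)>0$ for every $x$. The density $\mathrm{dns}(f)$ is the least $\mathrm{sp}(P)$ over such $P$. Using labels $0,1$ or a non-zero threshold changes the count by at most one.

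### 3.2 The Complete Tree with Distinct Features

Let $p$ be a prime and $d\ge1$. Take a complete $p$-ary tree of depth $d$, and call its nodes at depth $d$ *terminals*. Each non-terminal node $v$ tests its own feature $x_v\in\mathbb Z_p$. Each terminal $\ell$ makes one further test, on its own feature $y_\ell\in\mathbb Z_p$. It outputs $+1$ if $y_\ell=0$ and $-1$ otherwise.

Call this tree $F_{p,d}$. It has $p^{d+1}$ leaves. We write $\ell(x)$ for the terminal reached by $x$.

When $p=2$ we write the feature values $0,1$ as $+1,-1$, so that $F_{2,d}(x,y)=y_{\ell(x)}$. Each terminal contributes $2^d$ basis functions of its own. The spectrum therefore has exactly $4^d$ coefficients.

## 4 Construction of a Sparse Classifier from a Decision Tree

Consider the tree that outputs $y_0$ when $x=-1$ and $y_1$ when $x=1$. Its spectrum has four coefficients, but $y_0+(1+x)y_1$ classifies like it with three. The term $y_0$ need not vanish on the second branch, because it is outweighed there. This section applies the same saving at every node.

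**Theorem 1** *Let $p$ be the largest prime factor of $\lambda$. If $f$ is computed by a tree on $\mathbb Z_\lambda^n$ with $s$ leaves, then $\mathrm{dns}(f)\le2s^{\alpha(p)}$.*

**Proof:** Factor $\lambda=p_1\cdots p_r$ into primes and let $m_j=p_1\cdots p_j$. Replace each test of a feature $x$ by successive tests of $x\bmod m_1,\dots,x\bmod m_r$. The number of leaves is unchanged. The $j$-th test has $p_j$ outcomes, which are distinguished by the value of the basis function $\exp(2\pi ix/m_j)$.

Each node now has $a\le p$ children, a basis function $\psi$, and distinct numbers $\zeta_1,\dots,\zeta_a$. An input that reaches the node goes to child $j$ exactly when $\psi=\zeta_j$.

Write $\alpha=\alpha(p)$. For each node $v$, with $s_v$ leaves below it, we construct a complex function $Q_v$ such that $\mathrm{sp}(Q_v)\le s_v^\alpha$ and $f\cdot\operatorname{Re}Q_v>0$ on all inputs reaching $v$. At a leaf, take its label.

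At any other node, number the children so that their sizes satisfy $s_1\ge\dots\ge s_a$. Let $Q_1,\dots,Q_a$ be their functions, and put

$$Q_v=\sum_{j=1}^aM_j\,Q_j\prod_{k<j}\frac{\psi-\zeta_k}{\zeta_j-\zeta_k}.$$

On inputs reaching child $j$, the $j$-th term equals $M_jQ_j$ and all later terms vanish. Choose the positive numbers $M_1,M_2,\dots$ in turn, each so large that the real part of the $j$-th term outweighs the earlier terms on these inputs. Then $Q_v$ has the required signs.

The $j$-th product is a polynomial of degree $j-1$ in $\psi$, so it has at most $j$ coefficients. Hence $\mathrm{sp}(Q_v)\le\sum_jj\,s_j^\alpha$, and it remains to bound this sum.

The function $u\mapsto\ln((1+e^u)/2)$ is convex and vanishes at $0$. So $\alpha(k)=1+\ln((1+k)/2)/\ln k$ increases with $k\ge2$, which gives $k(k+1)/2\le k^\alpha$ for $1\le k\le p$.

Consider the norm $(\sum_jj|t_j|^\alpha)^{1/\alpha}$ on $\mathbb R^a$. We have just shown that the vector of $k$ ones followed by zeros has norm at most $k$. The vector $(s_1,\dots,s_a)$ is the combination of these vectors with non-negative weights $s_k-s_{k+1}$, where $s_{a+1}=0$. Its norm is thus at most $\sum_kk(s_k-s_{k+1})=s_v$. This completes the induction.

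Taking the real part at the root at most doubles the number of coefficients. ■

For $F_{2,d}$ all the functions are real, and we may start with $Q_\ell=y_\ell$ at the terminals. This gives $\mathrm{dns}(F_{2,d})\le3^d$.

## 5 Optimality of the Construction

This section shows that no choice of basis functions improves the exponent of Theorem 1. It begins with Boolean features.

### 5.1 Charging Coefficients to Terminals

Let $x$ range over a Boolean cube and $y$ over $\{\pm1\}^I$. Write

$$P(x,y)=\sum_{A\subseteq I}c_A(x)\prod_{k\in A}y_k,\qquad m_A=\mathrm{sp}(c_A),\qquad N=\mathrm{sp}(P)=\sum_Am_A .$$

Divide the cost of each coefficient equally among the $y$-features it involves. The *charge* of $\ell\in I$ is then

$$m(\ell)=\sum_{A\ni\ell}\frac{m_A}{|A|},\qquad\text{and}\qquad\sum_\ell m(\ell)\le N .$$

The next lemma finds a feature whose charge is large compared with the reciprocal of the probability that it decides the label.

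**Lemma 1** *Let $X_\ell$, $\ell\in I$, be disjoint sets of $x$-values, not all empty. Let $\mu_\ell$ be their probabilities and let $\mu_0=1-\sum_\ell\mu_\ell$. Suppose that $y_\ell P(x,y)>0$ for all $\ell$, all $x\in X_\ell$ and all $y$. Then*

$$\max_\ell\ \mu_\ell\,m(\ell)\ \ge\ \frac{1-N\mu_0}{5}.$$

**Proof:** Fix $x\in X_\ell$ and write $P=U+y_\ell V$, where $U$ and $V$ are functions of the other $y$-features. The hypothesis says that $V>|U|$. Every coefficient of a positive function is bounded by its mean, so

$$|c_A(x)|\le c_{\{\ell\}}(x)\qquad(A\ni\ell). \tag{2}$$

Now average $U$ and $V$ over independent flips of each feature with probability $1/4$. This preserves $V>|U|$ and multiplies each coefficient of order $k$ by $2^{-k}$. Parseval's identity gives

$$\sum_{A\not\ni\ell}4^{-|A|}c_A(x)^2\le4\sum_{A\ni\ell}4^{-|A|}c_A(x)^2. \tag{3}$$

Define

$$e_{\ell,A}=\mathbb E\big[c_A^2\,1_{X_\ell}\big],\qquad E=\sum_A4^{-|A|}\|c_A\|^2,\qquad H=\sum_\ell\sum_{A\ni\ell}4^{-|A|}e_{\ell,A}.$$

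Both $E$ and $H$ are positive. By (3), the inputs in $\bigcup_\ell X_\ell$ contribute at most $5H$ to $E$. By (1), the other inputs contribute at most $N\mu_0E$. Thus

$$(1-N\mu_0)E\le5H. \tag{4}$$

Let $\delta=\max_\ell\mu_\ell m(\ell)$. For $A\ni\ell$ we have $e_{\ell,A}\le e_{\ell,\{\ell\}}$ by (2), and $e_{\ell,A}\le\mu_\ell m_A\|c_A\|^2$ by (1). Take the geometric mean of these two bounds and apply the Cauchy–Schwarz inequality:

$$H^2\le\Big(\sum_\ell\sum_{A\ni\ell}\frac{4^{-|A|}\|c_A\|^2}{|A|}\Big)\Big(\sum_\ell e_{\ell,\{\ell\}}\,\mu_\ell\sum_{A\ni\ell}|A|^24^{-|A|}\,\frac{m_A}{|A|}\Big).$$

The first factor is at most $E$. Since $k^24^{-k}\le1/4$ for all integers $k\ge1$, the second is at most $\delta\sum_\ell e_{\ell,\{\ell\}}/4\le\delta H$. So $H\le\delta E$, and (4) finishes the proof. ■

### 5.2 The Boolean Lower Bound

Lemma 1 finds only one expensive terminal. We obtain the full bound by cutting that terminal off and applying the lemma again.

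**Theorem 2** $\quad 3^d/5\le\mathrm{dns}(F_{2,d})\le3^d$.

**Proof:** The upper bound was shown in Section 4. Let $P$ classify like $F_{2,d}$, and let $m(\ell)$ be its charges.

Take a non-empty set $S$ of terminals. Call a node *live* if its subtree contains a member of $S$. At every node with exactly one live child, fix the feature so that it points to that child. On the resulting subcube every input reaches $S$. It reaches $\ell\in S$ with probability $2^{-b_S(\ell)}$, where $b_S(\ell)$ counts the ancestors of $\ell$ with two live children.

Fixing $x$-features does not increase any charge. Lemma 1, with $\mu_0=0$, therefore gives an $\ell\in S$ with $5m(\ell)\ge2^{b_S(\ell)}$.

Start with all the terminals, and repeatedly remove such an $\ell$. List the terminals in the reverse order of removal. Then every terminal satisfies $5m(\ell)\ge2^{b(\ell)}$, where $b(\ell)$ counts the ancestors of $\ell$ whose other subtree contains a terminal listed before $\ell$.

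For every listing, $\sum_\ell2^{b(\ell)}\ge3^d$. We prove this by induction on $d$, the case of a single terminal being clear. The subtree of the root that contains the first terminal contributes at least $3^{d-1}$. In the other subtree every terminal also counts the root, so that subtree contributes at least $2\cdot3^{d-1}$.

It follows that $\mathrm{sp}(P)\ge\sum_\ell m(\ell)\ge3^d/5$. ■

### 5.3 Extension to Non-Boolean Features

Removing one value of a Boolean feature leaves a subcube. Removing one value from $\mathbb Z_p$ with $p>2$ leaves a set on which the basis is no longer orthogonal, so the preceding argument does not carry over. The appendix proves the following theorem by a different method.

**Theorem 3** *For each prime $p$ there is a constant $C_p$ such that, for all $d\ge2$,*
$$\mathrm{dns}(F_{p,d})\ge\Big(\frac{p(p+1)}2\Big)^d\Big/\,d^{\,C_p}.$$

**Corollary 1** *Fix $\lambda\ge2$, with largest prime factor $p$. Let $N_\lambda(s)$ be the largest density of a tree with at most $s$ leaves, on any number of $\mathbb Z_\lambda$-valued features. Then*
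$$s^{\alpha(p)}/(\log s)^{O(1)}\le N_\lambda(s)\le2s^{\alpha(p)}.$$
*If $\lambda$ is a power of two, then $N_\lambda(s)=\Theta(s^{\log_23})$. The implied constants depend only on $\lambda$.*

**Proof:** The upper bound is Theorem 1. For the lower bounds, identify $\mathbb Z_p$ with the subgroup $(\lambda/p)\mathbb Z_\lambda$. Extend $F_{p,d}$ to $\mathbb Z_\lambda$ by sending each value outside the subgroup to a new leaf. The extended tree has at most $2\lambda p^d$ leaves. Restricting to the subgroup shows that its density is at least $\mathrm{dns}(F_{p,d})$. Take the largest $d$ with $2\lambda p^d\le s$ and apply Theorem 2 or Theorem 3. ■

The corollary bears on how symbolic features should be coded. Suppose their values are placed in a cyclic group whose order is a power of two, and agreement is required only on valid codes. After deleting the unused branches, the proof of Theorem 1 gives $2s^{\log_23}$ coefficients. Thus coding three symbols in $\mathbb Z_4$ instead of $\mathbb Z_3$ saves a polynomial factor in the worst case.

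## 6 Ensemble Models and Bounded Precision

This section describes two Boolean settings in which even the saving from $4^d$ to $3^d$ is lost.

### 6.1 Fourier Classifiers for a Weighted Vote

Take $T/2$ pairs of copies of $F_{2,d}$. Different pairs use disjoint features. The two trees of a pair share their $x$-features, and at terminal $\ell$ they test separate features $y_\ell$ and $y'_\ell$. Give both trees of pair $j$ the weight $2^{-j}$, as when older blocks of a stream are discounted. Let $G_{T,d}$ be the sign of the weighted sum, with ties broken in any way.

The aggregated spectrum has exactly $T4^d$ coefficients, since each of its basis functions contains a feature that belongs to a single tree.

**Theorem 4** *If $T\ge200d$ is even, then $\mathrm{dns}(G_{T,d})>T4^d/12$.*

**Proof:** Suppose $P$ classifies like $G_{T,d}$ and has $N\le T4^d/12$ coefficients. Substitute $y'_\ell=\sigma_\ell y_\ell$, which only permutes the basis functions. Regard the new features $\sigma_\ell$ as part of $x$, and define the charges of the $T2^d/2$ features $y_\ell$ as in Section 5.1. Let

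$$S=\{\ell: m(\ell)<0.19\cdot2^d\}.$$

Fix $\sigma_\ell=1$ for $\ell\in S$ and $\sigma_\ell=-1$ otherwise. This increases neither the charges nor the number of coefficients. A pair that reaches a terminal outside $S$ now contributes zero. The first pair that reaches some $\ell\in S$ outweighs all later pairs, and the label is then $y_\ell$.

Let $X_\ell$ be the set of $x$ for which $\ell$ decides the label in this way. It is empty for $\ell\notin S$, and $\mu_\ell\le2^{-d}$ for every $\ell$. The pairs are independent, so $\mu_0\le\exp(-|S|2^{-d})$.

If $S$ is non-empty, Lemma 1 gives $(1-N\mu_0)/5<0.19$, that is, $N\mu_0>1/20$. Whether or not $S$ is empty, we conclude that

$$|S|\,2^{-d}\le\ln(20N)\le\ln(5T/3)+d\ln4\le T/25,$$

where the last step uses $T\ge200d$. So at least $0.46\,T2^d$ terminals lie outside $S$. Their charges give $N\ge0.46\cdot0.19\cdot T4^d>T4^d/12$, a contradiction. ■

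Every weighted vote of $T$ Boolean trees of depth $d+1$ has density at most $T4^{d+1}+1$. Theorem 4 is therefore optimal within a constant factor.

### 6.2 Coefficients of Bounded Length

The construction of Section 4 uses very large weights. To see that they are needed, we extract the part of a classifier that involves one terminal feature at a time. The proof of the next lemma is the usual argument for the level-1 inequality. The lemma is also the starting point of the appendix.

**Lemma 2** *Let $P$ classify like $F_{p,d}$, and let $N=\mathrm{sp}(P)$. Put $\varphi(t)=1_{t=0}-1/p$ for $t\in\mathbb Z_p$, and define $q_k(x)=\mathbb E_y[P(x,y)\varphi(y_k)]$ for each terminal $k$. Then $\sum_k\mathrm{sp}(q_k)\le N$. Moreover, for every $x$,*

$$q_{\ell(x)}(x)>0\qquad\text{and}\qquad\sum_kq_k(x)^2\le L\,q_{\ell(x)}(x)^2,\quad\text{where }L=\tfrac12p^2\ln(2N).$$

**Proof:** Since $\varphi$ has mean zero, a basis function contributes to $q_k$ only if it involves $y_k$ and no other $y$-feature. This proves the first claim.

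Fix $x$ and let $M=\mathbb E_y|P(x,y)|>0$. The functions $P$ and $\varphi(y_{\ell(x)})$ have the same sign, and $|\varphi|\ge1/p$. Hence $q_{\ell(x)}(x)\ge M/p$. As a function of $y$, $P$ has at most $N$ coefficients, each of magnitude at most $M$. Hence $|P|\le NM$.

For a real unit vector $(u_k)$, let $Z=\sum_ku_k\varphi(y_k)$. Hoeffding's lemma gives $\mathbb Ee^{tZ}\le e^{t^2/8}$ for real $t$. Let $\mathbb E'$ denote expectation under the density $|P|/M$. By Jensen's inequality,

$$\exp(t\,\mathbb E'|Z|)\le\mathbb E'e^{t|Z|}\le2Ne^{t^2/8}.$$

Taking $t=\sqrt{8\ln(2N)}$ gives $\sum_ku_kq_k(x)\le M\,\mathbb E'|Z|\le M\sqrt{\ln(2N)/2}$. Now maximize over $(u_k)$ and use $M\le p\,q_{\ell(x)}(x)$. ■

**Theorem 5** *If $P$ classifies like $F_{2,d}$ and has integer coefficients of magnitude at most $2^B$, then $\mathrm{sp}(P)=\Omega\big(4^d/(d(B+d))\big)$.*

**Proof:** We may assume $N=\mathrm{sp}(P)\le4^d$. We remove terminals in rounds. After each round we fix further features, as in the proof of Theorem 2, so that the current subcube reaches exactly the remaining terminals.

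Let $W$ be the maximum of $q_{\ell(x)}(x)$ on the current subcube. The round removes every terminal $\ell(x)$ for which $x$ is in the subcube and $q_{\ell(x)}(x)>W/2$.

With norms taken on the subcube, (1) gives $\|q_k\|^2\ge W^2/(4\,\mathrm{sp}(q_k))$ for each removed $k$. Lemma 2 gives $\sum_k\|q_k\|^2\le LW^2$. So the sum of $1/\mathrm{sp}(q_k)$ over one round is at most $4L=O(d)$.

Each round reduces $W$ by a factor of at least two, and $2W$ is an integer between $1$ and $N2^B$. There are thus $O(B+d)$ rounds, and $\sum_k1/\mathrm{sp}(q_k)=O(d(B+d))$. Finally, the Cauchy–Schwarz inequality over the $2^d$ terminals gives $4^d\le N\sum_k1/\mathrm{sp}(q_k)$. ■

## 7 Conclusions

This paper determined, for every fixed feature cardinality, the worst-case exponent of the number of Fourier coefficients needed to reproduce all the labels of a decision tree. The exponent lies strictly between one and two and depends only on the largest prime factor of the cardinality. Refitting can thus remove a polynomial factor from the spectrum of a single tree, but the result may still be polynomially larger than the tree. For weighted Boolean ensembles, no method can guarantee more than a constant-factor reduction.

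Three questions remain. We do not know whether the polylogarithmic loss in Theorem 3 can be removed. We do not know whether Theorem 4 holds for unweighted votes. Finally, our lower bounds require agreement on every input, and the exponents may be smaller when a fixed fraction of errors is allowed.

## Appendix: The Lower Bound for Non-Boolean Features

This appendix proves Theorem 3. Put $\rho=(p+1)/2$ and $\kappa=p\rho=1+2+\dots+p$, and note that $1<\rho<p$. All constants depend only on $p$. By enlarging $C_p$, we may assume that $d$ is large.

Let $P$ classify like $F_{p,d}$. We may assume $N=\mathrm{sp}(P)\le p^{2d}$. Take the functions $q_k$ of Lemma 2, so that $L=O(d)$. From here on, only the $x$-features occur.

We follow the coefficients of the $q_k$ from the terminals up to the root. If the terminals have widely separated weights, Chebotarëv's theorem forces the factors $1,2,\dots,p$ seen in Section 4. If many terminals have similar weights, a separate argument gives at least as many coefficients.

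### A.1 Pieces

Let $\|g\|_v$ be the $L_2$ norm of $g$ conditioned on reaching node $v$. The *weight* of a terminal is $w_\ell=\|q_\ell\|_\ell>0$. The *features of* $u$ are the $x$-features tested in the subtree of $u$. Terminals have height $0$, and we identify the children of a node with the elements of $\mathbb Z_p$.

For a terminal $k$ in the subtree of $u$, expand

$$q_k=\sum_\chi q_{k,\chi}\,\chi .$$

Here $\chi$ runs over the basis functions on the features of $u$, and $q_{k,\chi}$ depends only on the other features. The functions $q_{k,\chi}$, indexed by the pairs $(k,\chi)$, are the *pieces* of $u$. The *magnitude* of a piece $g$ of $u$ is $\|g\|_u$.

A terminal $\ell$ has one piece, of magnitude $w_\ell$. Every node has at most $N$ non-zero pieces, because $\sum_k\mathrm{sp}(q_k)\le N$. If a terminal $\ell$ is outside the subtree of $u$, then Parseval's identity and Lemma 2 give

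$$\sum_{g\text{ a piece of }u}\|g\|_\ell^2\ \le\ \sum_k\|q_k\|_\ell^2\ \le\ Lw_\ell^2. \tag{5}$$

Let $c$ be a child of $v$ and let $g$ be a piece of $c$. Expand $g=\sum_ig_i\psi_i$ in the feature $x_v$ and the features of the siblings of $c$. The $g_i$ are pieces of $v$, and we say that they *arise from* $g$. Each piece of $v$ arises from exactly one piece of one child.

### A.2 Splitting One Piece

Keep this notation. Let $a=\|g\|_c$ and $b_i=\|g_i\|_v$. The triangle inequality gives $a\le\sum_ib_i$, and hence

$$\sum_i\min(b_i,\theta)\ge\min(a,\theta)\qquad(\theta>0). \tag{6}$$

For each sibling $z\ne c$, choose any terminal $\ell_z$ in its subtree.

**Lemma 3** *There is a constant $C$ such that the following hold whenever $a>0$.*

*(i) If $Z$ is a set of siblings of $c$ and $\|g\|_{\ell_z}\le a/C$ for all $z\in Z$, then at least $|Z|+1$ of the $b_i$ are at least $a/(CN)$.*

*(ii) If $\|g\|_{\ell_z}\le a/C$ for all $z\ne c$, then $\sum_i\min(b_i,\theta/\rho)\ge\min(a,\theta)$ for every $\theta>0$.*

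**Proof:** We first reduce to a function of one variable. Let $\mathcal H$ be the Hilbert space of functions of the features outside $v$, conditioned on reaching $v$. View $g$ as an $\mathcal H$-valued function of $t=x_v$ and of the feature vectors $\xi_z$ of the siblings.

Independently for each $z\ne c$, choose a uniform vector $U_z$, and an independent vector $V_z$ that is uniform among those leading from $z$ to $\ell_z$. Working in the field $\mathbb Z_p$, set

$$\xi_z(t)=\frac{(z-t)U_z+(t-c)V_z}{z-c},\qquad G(t)=g\big(t,(\xi_z(t))_{z\ne c}\big).$$

The vector $\xi_z(t)$ equals $V_z$ for $t=z$ and is uniform for $t\ne z$. Therefore

$$\mathbb E\|G(c)\|^2=a^2,\qquad\mathbb E\|G(z)\|^2=\|g\|_{\ell_z}^2\quad(z\ne c). \tag{7}$$

In every outcome, each $\psi_i$ becomes a basis function of $t$ times a constant of modulus one. So the indices $i$ fall into groups $I_j$, $j\in\mathbb Z_p$, and the Fourier coefficients of $G$ satisfy

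$$\|\widehat G(j)\|\le\sum_{i\in I_j}b_i. \tag{8}$$

*(i)* Chebotarëv's theorem states that, for prime $p$, every square submatrix of the Fourier matrix of $\mathbb Z_p$ is invertible (see [14]). So if a function on $\mathbb Z_p$ has its frequencies in a set $J$ with $|J|=|Z|$, its value at $c$ is a linear combination of its values on $Z$. The multipliers depend only on $J$, $Z$ and $c$, and are bounded by a constant $C_0$. The same identity holds for $\mathcal H$-valued functions.

Suppose that at most $|Z|$ of the $b_i$ reach $a/(CN)$. In each outcome, choose $J$ of size $|Z|$ containing their groups. At most $N$ of the $b_i$ are non-zero. By (8), the part of $G$ with frequencies outside $J$ thus has norm at most $a/C$ at every point. Hence

$$\|G(c)\|\le a/C+C_0\sum_{z\in Z}\big(\|G(z)\|+a/C\big).$$

Taking root mean squares and using (7) gives $a\le(1+2pC_0)a/C$. This is false for large $C$.

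*(ii)* If every $b_i$ is at most $\theta/\rho$, the sum in question is $\sum_ib_i\ge a$. So assume that some $b_i$ exceeds $\theta/\rho$. By (7), some outcome satisfies

$$\|G(c)\|^2-C\sum_{z\ne c}\|G(z)\|^2\ge(1-p/C)a^2.$$

Take $C>p^2$. In this outcome $\|G(c)\|\ge a\sqrt{1-p/C}$, and $\|G(z)\|\le\|G(c)\|/\sqrt C$ for $z\ne c$. Let $\eta=1/\rho-1/p>0$. For large $C$, every $j$ then satisfies

$$\|\widehat G(j)\|\ge\frac1p\Big(\|G(c)\|-\sum_{z\ne c}\|G(z)\|\Big)\ge\frac{(1-\eta)a}p .$$

Put $a'=\min(a,\theta)$. By (8), every group contributes at least $(1-\eta)a'/p$ to the sum. The group with the large $b_i$ contributes at least $\theta/\rho\ge a'/\rho$. The total is at least

$$a'\Big(\frac1\rho+\frac{(1-\eta)(p-1)}p\Big)\ge a'\Big(\frac1\rho+\frac{p-1}p-\eta\Big)=a'.\qquad\blacksquare$$

### A.3 Many Terminals of Similar Weight

**Lemma 4** *There is a constant $\gamma$ with the following property. Let $u$ have height $h$, let $W>0$ and $0<\varepsilon\le1$, and suppose that at least $\varepsilon p^h$ terminals in the subtree of $u$ have weights in $[W,2W]$. Then $u$ has $\Omega(\varepsilon^{2\gamma}\kappa^h/d)$ pieces of magnitude at least $\varepsilon^\gamma W/(4N)$.*

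**Proof:** Let $S$ be the set of these terminals. Call a non-terminal node *full* if the subtree of each of its children meets $S$. For a number $K\ge1$ chosen below, put $\theta_j=KW\rho^{-j}$. For a node $v$ of height $j$, define

$$\Phi(v)=\sum_{g\text{ a piece of }v}\min(\|g\|_v,\theta_j).$$

Then $\Phi(\ell)\ge W$ for $\ell\in S$. By (6), every non-terminal node $v$ satisfies

$$\Phi(v)\ge\frac1\rho\sum_{c\text{ a child of }v}\Phi(c). \tag{9}$$

Now let $v$ be full, of height $j$, and choose every $\ell_z$ in $S$. Consider a piece of a child $c$, of magnitude $a$. Compare its contribution to $\Phi(c)$ with the contribution to $\Phi(v)$ of the pieces arising from it.

- If the piece satisfies the hypothesis of Lemma 3(ii), nothing is lost.
- If $a\le\theta_j$, nothing is lost, by (6).
- Otherwise the loss is at most $a\le a^2/\theta_j$.

A piece $g$ of the third kind has $a<C\|g\|_{\ell_z}$ for some $z\ne c$. By (5), the sum of $a^2$ over such pieces of one child is at most $4pC^2LW^2$. So a full node satisfies

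$$\Phi(v)\ge\sum_c\Phi(c)-4p^2C^2LW\rho^j/K. \tag{10}$$

Apply (10) at the full nodes of the subtree of $u$, and (9) at its other non-terminal nodes. The subtree has $p^{h-j}$ nodes of height $j$, and $\sum_j(\rho/p)^j$ converges. For a constant $C_1\ge1$ we obtain

$$\Phi(u)\ge W\sum_{\ell\in S}\rho^{-\nu(\ell)}-C_1dWp^h/K,$$

where $\nu(\ell)$ counts the proper ancestors of $\ell$ in this subtree that are not full.

To bound $\nu$, walk down from $u$, always choosing uniformly among the children whose subtrees meet $S$. The walk reaches $\ell\in S$ with probability at least $p^{-h}(p/(p-1))^{\nu(\ell)}$. The average of $(p/(p-1))^{\nu(\ell)}$ over $S$ is therefore at most $1/\varepsilon$. Jensen's inequality gives

$$\sum_{\ell\in S}\rho^{-\nu(\ell)}\ge\varepsilon^\gamma p^h,\qquad\text{where }\gamma=1+\frac{\ln\rho}{\ln(p/(p-1))}.$$

Choose $K=2C_1d\varepsilon^{-\gamma}$. Then $\Phi(u)\ge\varepsilon^\gamma Wp^h/2$. The pieces of magnitude below $\varepsilon^\gamma W/(4N)$ contribute at most $\varepsilon^\gamma W/4$ in total. Every other piece contributes at most $KW\rho^{-h}$, so there are at least $\varepsilon^\gamma\kappa^h/(4K)$ of them. ■

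### A.4 Combining the Two Cases

Let $D=p^{3d}$. For a node $v$ and a number $\tau>0$, let $n(v,\tau)$ be the number of pieces of $v$ with magnitude at least $\tau/D$. Let $\beta(v,\tau)$ be the fraction of the terminals in its subtree whose weight is below $\tau$.

**Lemma 5** *There is a number $\delta$ with $d^{-O(1)}\le\delta\le1$ such that, for every node $v$ of height $h$ and every $\tau>0$,*

$$n(v,\tau)\ge\delta\kappa^h\Big(1-\beta(v,\tau)-\frac h{2d}\Big).$$

**Proof:** We use induction on $h$. At a terminal, either $\beta=1$ or $n=1$, so the claim holds.

Let $h\ge1$. For each child $c$ of $v$, let $w(c)$ be the least weight of a terminal in its subtree, and put $\sigma_c=\max(\tau,w(c))$.

*Case 1: for some child $c$, at least a $1/(2d)$ fraction of its terminals have weights in $[\sigma_c,D^2\sigma_c)$.* This range is covered by $O(d)$ intervals $[W,2W]$ with $W\ge\tau$. One of them holds at least a fraction $\varepsilon$ of the terminals of $v$, where $\varepsilon=\Omega(d^{-2})$ depends only on $p$ and $d$.

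Since $d$ is large and $N\le p^{2d}$, we have $\varepsilon^\gamma W/(4N)\ge\tau/D$. Lemma 4 gives $n(v,\tau)=\Omega(d^{-4\gamma-1}\kappa^h)$. We take $\delta$ to be a sufficiently small constant times $d^{-4\gamma-1}$, which settles this case.

*Case 2: there is no such child.* A terminal below $c$ has weight less than $\sigma_c$ exactly when it has weight less than $\tau$. So every child satisfies

$$\beta(c,D^2\sigma_c)\le\beta(c,\tau)+\frac1{2d}. \tag{11}$$

List the children as $c_1,\dots,c_p$. First take those with $w(c)<\tau$, in decreasing order of $\beta(c,\tau)$. Then take the others, in increasing order of $w(c)$. Along this list, $\sigma_c$ is non-decreasing and $\beta(c,\tau)$ is non-increasing. For each child $z$, let $\ell_z$ be its lightest terminal.

Consider a piece $g$ counted by $n(c_j,D^2\sigma_{c_j})$. Its magnitude $a$ is at least $D\sigma_{c_j}$. For each of the $j-1$ earlier children $z$, (5) gives

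$$\|g\|_{\ell_z}\le\sqrt L\,w(z)\le\sqrt L\,\sigma_{c_j}\le a/C .$$

By Lemma 3(i), at least $j$ pieces arising from $g$ have magnitude at least $a/(CN)\ge\tau/D$. The induction hypothesis and (11) now give

$$n(v,\tau)\ \ge\ \sum_{j=1}^pj\,n(c_j,D^2\sigma_{c_j})\ \ge\ \delta\kappa^{h-1}\sum_{j=1}^pj\Big(1-\beta(c_j,\tau)-\frac h{2d}\Big).$$

The numbers $\beta(c_j,\tau)$ are non-increasing and have mean $\beta(v,\tau)$. Chebyshev's sum inequality gives $\sum_jj\,\beta(c_j,\tau)\le\kappa\,\beta(v,\tau)$, which completes the induction. ■

**Proof of Theorem 3:** Apply Lemma 5 at the root, with $\tau$ equal to the least weight of any terminal. Then $\beta=0$ and $h=d$, so the root has at least $\delta\kappa^d/2$ non-zero pieces. It has at most $N$ of them. Therefore $N\ge\kappa^d/d^{O(1)}$. ■
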